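# How Fragile Can Influence Maximization Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

He and Kempe used two cliques at the percolation threshold to show that small parameter errors can ruin the output of Influence Maximization. We ask whether any network is more fragile than theirs. We allow an adversary to change every local probability of the model, including the probability that influence is *not* passed on, by a factor of at most $e^{\Delta}$.

For every Linear Threshold network on $n$ nodes, and every Independent Cascade network whose in-weights are at most 1, we prove that noise $\Delta\le n^{-1/3}/600$ changes the influence of every seed set by a factor $1\pm O(\Delta n^{1/3})$. The networks may be directed and may contain cycles. The threshold $n^{-1/3}$ is tight in both models, and the two cliques attain it. Without the condition on in-weights, the answer changes: for every $0<\gamma<3/8$, some Independent Cascade networks are ruined by noise $n^{-\gamma}$.

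## 1 Introduction

Influence Maximization asks for $k$ members of a social network whose adoption of a behavior leads to the largest expected number of adoptions [12]. Its input is a strength of influence $\theta_{u,v}$ for each edge $(u,v)$. These numbers are estimates, and their errors may be systematic. A cascade passes through many edges in sequence, so the errors can compound.

He and Kempe [9] call an instance *stable* if no admissible perturbation changes the influence $\sigma_\theta(S)$ of any seed set $S$ by much, relative to the optimum. They exhibit an unstable instance and study how to recognize instability. We pursue a question that their example raises:

*How accurate must the parameters be for every instance to be stable, and is their example the worst one?*

### 1.1 The Two Cliques

In the Independent Cascade (IC) Model, the edge $(u,v)$ transmits influence with probability $\theta_{u,v}$, independently of all other edges. In the Linear Threshold (LT) Model, each node $v$ listens to at most one in-neighbor, choosing $u$ with probability $\theta_{u,v}$. We call $w_v=\sum_u\theta_{u,v}$ the *in-weight* of $v$. The LT Model requires $w_v\le1$. Many IC instances satisfy the same condition, including the Weighted Cascade Model [12].

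The example of [9] is one of them. It consists of two cliques on $m$ nodes each, with all probabilities $1/m$. An adversary lowers the probabilities in one clique and raises those in the other by a relative amount $\Delta$. A single seed then reaches at most $1/\Delta$ nodes of the first clique in expectation. Once $\Delta\gg m^{-1/3}$, it reaches on the order of $\Delta^2m$ nodes of the second, which is far more. Thus the example breaks down at noise of order $n^{-1/3}$.

One might expect a designed network, with long chains, feedback and many stages of amplification, to break down much earlier.

### 1.2 Measuring the Noise

The *local probabilities* of an IC instance are the numbers $\theta_{u,v}$ and $1-\theta_{u,v}$. Those of an LT instance are the numbers $\theta_{u,v}$ and $1-w_v$.

**Definition 1.** The parameters $\theta'$ are a *$\Delta$-perturbation* of $\theta$ if each local probability changes by a factor in $[e^{-\Delta},e^{\Delta}]$.

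For IC instances with probabilities at most $1/2$, this agrees up to a constant factor in $\Delta$ with the intervals $[(1-\Delta)\theta_{u,v},(1+\Delta)\theta_{u,v}]$, $\Delta\le 1/2$, used in [9]. For LT instances, it allows all relative errors that preserve the in-weights, as when weights are estimated and then normalized.

The complementary probabilities have to be included. On a directed path with all parameters 1, lowering them to $1-\Delta$ reduces the influence of the first node from $n$ to at most $1/\Delta$. In that example, the probability of failure has been misjudged by an infinite factor.

### 1.3 Can a Network Be More Fragile?

Our main result is that, up to a constant factor, no network with in-weights at most 1 breaks down earlier than the two cliques.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\theta$ be an instance on $n$ nodes with all in-weights at most 1, and let $\theta'$ be a $\Delta$-perturbation of it. Assume $\Delta\le1$ under the LT Model, and $\Delta\le n^{-1/3}/600$ under the IC Model. Then every nonempty seed set $S$ satisfies*
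$$e^{-C\Delta n^{1/3}}\le\frac{\sigma_{\theta'}(S)}{\sigma_\theta(S)}\le e^{C\Delta n^{1/3}}.$$

Under the IC Model, the in-weights of $\theta'$ may exceed 1.

Take $\Delta=c\epsilon n^{-1/3}$, with $\epsilon\le 1$ and a small absolute constant $c$. Then, for every $k$, each influence difference in the sense of [9] is at most $\epsilon$ times the optimum. Moreover, any approximation guarantee obtained for $\theta$ holds for $\theta'$, up to a factor $1-\epsilon$.

Our lower bounds show more than a change in value: no choice of seed is safe.

**Definition 2.** An instance $\theta$ is *$(\Delta,\epsilon)$-fragile* if, for every node $v$, some $\Delta$-perturbation $\theta'$ has $\sigma_{\theta'}(\{v\})\le\epsilon\max_u\sigma_{\theta'}(\{u\})$.

**Theorem 2.** *Fix $\epsilon>0$, and let $\Delta=\Delta(n)\le1$. For all sufficiently large $n$, there is a $(\Delta,\epsilon)$-fragile instance on at most $n$ nodes in each of the following classes:*

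1. *acyclic LT instances, if $\Delta n^{1/3}\to\infty$;*
2. *IC instances with in-weights at most 1, if $\Delta n^{1/3}\to\infty$;*
3. *IC instances with all edge probabilities $1/2$ and unrestricted in-weights, if $\Delta=n^{-\gamma}$ for a fixed $0<\gamma<3/8$.*

Parts 1 and 2 show that the threshold in Theorem 1 is tight. Since $3/8>1/3$, part 3 shows that its condition on in-weights cannot be dropped.

The exponent in Theorem 1 arises as follows for the LT Model. Trace influence backward from a random node. Let $\pi(u)$ be the probability of passing through $u$, and let $I_u$ be the sensitivity of the outcome to the choice made at $u$. A martingale argument bounds $\sum_u I_u^2/\pi(u)$. A second argument, based on the last node that two traces share, bounds $\sum_u\pi(u)I_u$. Together, they bound $\sum_uI_u^{3/2}$ by a constant, and hence $\sum_uI_u$ by $O(n^{1/3})$. We obtain relative error by doing this separately at each scale of the activation probability. For the IC Model, a count of collisions replaces the second argument.

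### 1.4 Relation to Earlier Bounds

**Influence Maximization.** Robust seed selection under intervals was studied by He and Kempe [10] and by Chen et al. [6]. The closest earlier bound that we know is Lemma 5 of [6]: relative error $\Delta$ in IC probabilities changes influence by a factor of at most $(1+\Delta)^n$. It needs no assumptions and guarantees stability at noise of order $1/n$.

**Square-root bounds.** Under Definition 1, an event determined by $n$ independent choices changes in probability by $O(\Delta\sqrt n)$. This principle appears in reliability theory [16], statistical physics [5], and the analysis of decision trees [21]. Our martingale inequality is a version of it. Used alone, it cannot get past noise $n^{-1/2}$.

**Critical random graphs.** Janson and Warnke [11] analyze the logarithmic derivative of the expected component size in $G(n,p)$, which is the clique case of our question. Nachmias and Peres [17] and Lemonnier et al. [15] bound the *size* of components and cascades in a window of width $n^{-1/3}$, under degree and spectral conditions, respectively. Theorem 1 bounds the relative *change* for each seed set, however small its influence. Our IC proof uses Harris's inequality in the manner of [15], and an exploration martingale in the manner of [18].

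**Random walks.** For Markov chains, entrywise relative errors can be amplified by a factor of order $n$ [20], as in the gambler's ruin. The LT bound therefore depends on the fact that a trace ends when it repeats a node. Acyclic LT networks resemble read-once branching programs. For those, Braverman et al. [3] showed that the width needed to detect a coin's bias has a threshold at bias $(\text{length})^{-1/3}$. Our last-exit decomposition is a standard device from the study of intersecting walks [14].

**Amplifiers.** Theorem 2 is assembled from known objects. Part 1 uses the usual counting program, and part 2 is the example of [9]. Part 3 follows the use of planar networks as amplifiers by Moore and Shannon [16] and Dubiner and Zwick [7].

## 2 Models and Preliminaries

### 2.1 Influence Diffusion Models

We use the live-edge descriptions of [12]. We say that $v$ *picks* $u$ if the edge $(u,v)$ is live. Under the IC Model, all edges are independent. Under the LT Model, each node independently picks one in-neighbor or nobody. A node becomes active exactly if a sequence of picks leads from it to $S$. In Sections 2–4, all paths follow the direction of the picks.

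Fix $S\ne\emptyset$. Deleting the edges into $S$ from both $\theta$ and $\theta'$ preserves the influence of $S$ and the hypotheses of Theorem 1. We therefore assume that seeds pick nobody. Write
$$g(u)=\Pr[u\text{ becomes active}],\qquad \sigma=\sum_ug(u),\qquad x=\sigma/n,\qquad K=n^{1/3}.$$
Constants hidden in $O(\cdot)$ are absolute in Sections 2–4.

### 2.2 The Exploration Martingale

As in [2], choose a uniformly random node $t$ and explore from it.

- **LT Model.** Start with $u_0=t$. Step $i$ reveals the pick of $u_i$. If it is a node not yet visited, that node is $u_{i+1}$. Otherwise, the walk ends.
- **IC Model.** A node is *discovered* if it is $t$ or has been picked along a revealed edge. A discovered node is *pending* if some edge into it is unrevealed. Each step *processes* the earliest discovered pending node, by revealing its next incoming edge in a fixed order. The exploration ends when no node is pending.

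Let $\mathcal F_i$ be the history before step $i$, and define
$$Z_i=\Pr[t\text{ becomes active}\mid\mathcal F_i],\qquad \eta_i=\mathbb E\big[\,|Z_{i+1}-Z_i|\;\big|\;\mathcal F_i\big].$$
All processes stay constant once the exploration has ended. The sequence $(Z_i)$ is a martingale with mean $x$.

Call a direction of change $\dot\theta$ *admissible* if the induced derivative of every local probability $\mu$ satisfies $|\dot\mu|\le\mu$.

**Lemma 3.** *In every admissible direction, $|\dot x|\le\mathbb E\sum_i\eta_i$.*

*Proof.* The number $x$ is a sum over the complete histories in which $t$ becomes active. Each term is $1/n$ times a product of local probabilities, one for each step. By the product rule,
$$\dot x=\mathbb E\sum_i\sum_o\dot\mu_i(o)Z_{i+1}(o),$$
where $o$ ranges over the outcomes of step $i$, and $\mu_i(o)$ is the probability of $o$. Outcomes of probability 0 have derivative 0 and can be omitted. Because $\sum_o\dot\mu_i(o)=0$, we may replace $Z_{i+1}(o)$ by $Z_{i+1}(o)-Z_i$. The claim follows from $|\dot\mu_i|\le\mu_i$. ∎

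For the IC Model, put $\nu_v=\sum_u\theta_{u,v}(1-\theta_{u,v})$ and $\alpha=1/(150K)$. We will use the relaxed condition
$$w_v\le1+\alpha\nu_v\qquad\text{for all }v. \tag{1}$$
Sections 3 and 4 prove the following.

**Proposition 4.** *For every LT instance, and every IC instance satisfying (1), $\mathbb E\sum_i\eta_i=O(Kx)$.*

*Proof of Theorem 1.* Assume $\Delta>0$, and let $\theta^s=(1-s)\theta+s\theta'$ for $s\in[0,1]$. Each local probability satisfies
$$|\mu'-\mu|\le(e^\Delta-1)\min(\mu,\mu')\le2\Delta\mu^s.$$
Hence $(\theta'-\theta)/(2\Delta)$ is admissible at $\theta^s$.

Under the LT Model, $\theta^s$ is again an LT instance. Under the IC Model, each edge $e$ satisfies
$$\theta^s_e-\theta_e\le2\Delta\min(\theta_e^s,1-\theta_e^s)\le4\Delta\theta_e^s(1-\theta_e^s).$$
Since $4\Delta\le\alpha$, the instance $\theta^s$ satisfies (1).

Lemma 3 and Proposition 4 now give $\big|\frac{d}{ds}\ln\sigma_{\theta^s}(S)\big|=O(\Delta K)$. Integrating over $s$ completes the proof. ∎

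### 2.3 Levels

For $y\in\{1,\frac12,\frac14,\dots\}$, a step $i$ is at *level* $y$ if $y/2<Z_i\le y$. Let $\Lambda(y)$ be the expected sum of $\eta_i$ over the steps at level $y$. Steps with $Z_i=0$ have $\eta_i=0$, so our goal is $\sum_y\Lambda(y)=O(Kx)$.

Let $T_y$ be the first step at level $y$, or $\infty$ if there is none. By the maximal inequality,
$$\Pr[T_y<\infty]\le\min(1,2x/y). \tag{2}$$

For a fixed level $y$, let $\varphi(z)=z-z^2/(4y)$ for $z\le2y$, and $\varphi(z)=y$ for $z\ge2y$. This function is concave, so
$$b_i:=\varphi(Z_i)-\mathbb E[\varphi(Z_{i+1})\mid\mathcal F_i]\ge0.$$

**Lemma 5.** *For every stopping time $T$, $\mathbb E[\sum_{i\ge T}b_i\mid\mathcal F_T]\le y$. If step $i$ is at level $y$ and $d=Z_{i+1}-Z_i$, then*
$$\mathbb E[\min(d^2,y|d|)\mid\mathcal F_i]\le4yb_i.$$

*Proof.* The first sum telescopes in expectation, and $0\le\varphi\le y$.

For the second claim, $b_i$ is the expected gap, at $Z_i+d$, between $\varphi$ and its tangent at $Z_i$. We have $d\ge-Z_i\ge-y$. For $d\le y$, the gap is $d^2/(4y)$. The gap is convex in $d$ and vanishes at 0, so it is at least $d/4$ for $d>y$. ∎

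## 3 Stability under the Linear Threshold Model

The *weight* of a path is the product of the probabilities of its picks. For a node set $H$ and $u\notin H$, let $g_H(u)$ be the total weight of the simple paths from $u$ to $S$ that avoid $H$. Then $g_H(u)\le g_\emptyset(u)=g(u)$. At every step of the walk,
$$Z_i=g_{\{u_0,\dots,u_{i-1}\}}(u_i).$$

Fix a level $y$. We cover the steps at level $y$ by *phases*. A phase begins at the first step $\tau$ at level $y$ that lies in no earlier phase. Put $H=\{u_0,\dots,u_{\tau-1}\}$. The phase consists of the steps $\tau\le i<\tau'$, where $\tau'$ is the first time at which either the walk has ended or $g_H(u_{\tau'})>4y$. In the latter case, we call the phase *interrupted*. Since $g_H(u_\tau)=Z_\tau\le y$, each phase is nonempty.

**Lemma 6.** *The expected number of phases is at most $6\Pr[T_y<\infty]$.*

*Proof.* Consider an interrupted phase. Let $\kappa$ be the probability, given $\mathcal F_{\tau'}$, that the walk eventually ends by picking one of $u_\tau,\dots,u_{\tau'-1}$.

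Among the paths counted by $g_H(u_{\tau'})$, those that avoid these nodes have total weight $Z_{\tau'}$. Split each remaining path at the first such node $u_j$ that it meets. The initial parts have total weight at most $\kappa$. The continuations from $u_j$ have total weight at most $g_H(u_j)\le4y$. Therefore,
$$4y<g_H(u_{\tau'})\le Z_{\tau'}+4y\kappa,$$
so $Z_{\tau'}>2y$ or $\kappa>1/2$.

Given $\mathcal F_\tau$, an interruption of the first kind has probability at most $1/2$, because $Z_\tau\le y$. The walk ends by picking a node of at most one phase. Hence the expected sum of $\kappa$ over the interrupted phases is at most $\Pr[T_y<\infty]$. The expected number of interruptions of the second kind is at most twice that.

Every phase but the last is interrupted. The number $\Phi$ of phases thus satisfies
$$\mathbb E\Phi\le\Pr[T_y<\infty]+\tfrac12\mathbb E\Phi+2\Pr[T_y<\infty].\qquad∎$$

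Now fix one phase, and condition on $\mathcal F_\tau$. Let $\pi(u)$ be the probability that $u=u_i$ for some step $i$ of the phase. Let $I_u$ be the expected sum of $\eta_i$ over the steps of the phase that are at level $y$ and have $u_i=u$. There is at most one such step. Sums below range over the nodes with $\pi(u)>0$.

**Lemma 7.** *We have $\sum_uI_u^2/\pi(u)\le16y^2$ and $\sum_u\pi(u)I_u\le10y$.*

*Proof.* At level $y$, we have $\eta_i=2\,\mathbb E[(Z_i-Z_{i+1})^+\mid\mathcal F_i]$ and $(Z_i-Z_{i+1})^+\le y$. Lemma 5 therefore gives $\eta_i^2\le16yb_i$. By Cauchy–Schwarz, $I_u^2/\pi(u)$ is at most the expected sum of $\eta_i^2$ over the steps counted in $I_u$. Summing over $u$ and using the first part of Lemma 5 proves the first inequality.

For the second inequality, let $\Gamma$ be the node set of the complete walk. We claim that if $u_i=u$, then
$$\eta_i\le2\,\mathbb E[g_{\Gamma\setminus\{u\}}(u)\mid\mathcal F_i]. \tag{3}$$
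Give $u$ a second, independent pick, and keep the picks of all other nodes. By Jensen's inequality and symmetry, $\eta_i$ is at most twice the conditional probability that $t$ is inactive with the first pick and active with the second.

In that event, the second pick starts a simple path from $u$ to $S$ that avoids $u_0,\dots,u_{i-1}$. This path also avoids the nodes of $\Gamma$ after $u$, since otherwise the original walk would join it and reach $S$. Thus, it uses only the second pick and the picks of nodes outside $\Gamma$. Given the original walk, such a path is present with probability $g_{\Gamma\setminus\{u\}}(u)$. This proves (3).

By (3), it suffices to show that every fixed set $\Gamma\supseteq H$ satisfies
$$\sum_{u\in\Gamma\setminus H}\pi(u)\,g_{\Gamma\setminus\{u\}}(u)\le5y. \tag{4}$$
The left side is the total weight of the pairs $(P,Q)$ of the following form:

- $P$ is a simple path from $u_\tau$ to some $u\in\Gamma$ that avoids $H$, and all its nodes have $g_H\le4y$;
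- $Q$ is a simple path from $u$ to $S$ with no other node in $\Gamma$.

The concatenation $PQ$ avoids $H$. It determines the pair, because $Q$ starts at its last visit to $\Gamma$. So we need only bound the total weight of the concatenations.

The simple concatenations have total weight at most $g_H(u_\tau)\le y$. Cut each other concatenation at the first time that a node $z$ is repeated. Because $P$ and $Q$ are simple, the first occurrence of $z$ is on $P$ and the second is on $Q$. Hence $g_H(z)\le4y$, and the part after the cut is a simple path from $z$ to $S$ avoiding $H$.

The parts before the cut all start at $u_\tau$, and none is a proper prefix of another, so their total weight is at most 1. The non-simple concatenations therefore have total weight at most $4y$. This proves (4). ∎

*Proof of Proposition 4 for the LT Model.* If $I_u>0$, then $g(u)>y/2$. The number $m$ of such nodes is at most $n\min(1,2x/y)$. By Hölder's inequality and Lemma 7,
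$$\sum_uI_u\le\Big(\sum_u\pi(u)I_u\Big)^{1/3}\Big(\sum_u\frac{I_u^2}{\pi(u)}\Big)^{1/3}m^{1/3}\le6ym^{1/3}.$$
Summing over the phases with Lemma 6 and (2) gives
$$\Lambda(y)\le36Ky\min(1,2x/y)^{4/3}.$$
These bounds decay geometrically on both sides of $y=2x$, so their sum is $O(Kx)$. ∎

## 4 Stability under the Independent Cascade Model

Assume (1). Since $\nu_u\le w_u$, it implies $\nu_u\le2$. For a node set $A$, let $a_u(A)$ be the probability that $u$ is reachable from $A$ along picks, and put
$$M(A)=\sum_u\nu_ua_u(A).$$
Each node makes at most about one pick on average, and a pick is wasted when its target has already been reached. The first lemma uses this to limit how often picks can collide.

**Lemma 8.** *For every node set $A$,*
$$\sum_u\nu_ua_u(A)^2\le3|A|+3\alpha M(A)\qquad\text{and}\qquad M(A)\le\sqrt{6n|A|}+6\alpha n.$$

*Proof.* Write $a_u=a_u(A)$ and $h(z)=z+z^2/2$. On $[0,1]$, the function $h$ is increasing and satisfies $h(z+z'-zz')\le h(z)+h(z')$.

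Whether $u$ is reachable does not depend on its own picks. The event that $u$ is reachable and picks $v$ therefore has probability $a_u\theta_{v,u}$, and it is increasing. Harris's inequality [8] states that decreasing events of independent bits are positively correlated. For $v\notin A$, it gives
$$a_v\le1-\prod_u(1-a_u\theta_{v,u}),\qquad\text{and hence}\qquad h(a_v)\le\sum_uh(a_u\theta_{v,u}).$$
We have $\sum_vh(a_u\theta_{v,u})=w_uh(a_u)-\nu_ua_u^2/2$ and $h(1)=3/2$. Summing over $v$ thus yields
$$\sum_vh(a_v)\le\tfrac32|A|+\sum_uw_uh(a_u)-\tfrac12\sum_u\nu_ua_u^2.$$
The first claim follows from $w_u-1\le\alpha\nu_u$ and $h(a_u)\le3a_u/2$.

By Cauchy–Schwarz, $M(A)^2\le2n\sum_u\nu_ua_u^2\le6n|A|+6\alpha nM(A)$. This implies the second claim. ∎

Let $A_i$ be the set of pending nodes before step $i$, and let $Y_i=|A_i|$. Suppose that step $i$ reveals an edge of probability $p_i$, with outcome $\xi_i\in\{0,1\}$. Put $q_i=p_i(1-p_i)$.

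**Lemma 9.** *Every node set $A$ satisfies $\sum_u\nu_ua_u(A)^2\le4|A|$. Every stopping time $T$ satisfies*
$$\mathbb E[Y_T;\,T<\infty]\le3\qquad\text{and}\qquad\mathbb E[Y_T^2;\,T<\infty]=O(K).$$

*Proof.* Fix the starting node $t$, and define
$$W_i=\sum_{j<i}q_j,\qquad N_i=\sum_{j<i}(\xi_j-p_j),\qquad X_i=2+N_i+\alpha W_i.$$
Write $W,N,X$ for their final values. Then $\mathbb EW=\mathbb EN^2=M(\{t\})$.

We first check that $Y_i\le X_i$. Let $D_i$ be the number of discovered nodes, so that $D_i\le1+N_i+\sum_{j<i}p_j$. The terms $p_j-\alpha q_j$ are nonnegative, and by (1), those belonging to one processed node sum to at most 1. At most one pending node has been processed. Hence $\sum_{j<i}p_j\le\alpha W_i+D_i-Y_i+1$, which gives $Y_i\le X_i$. In particular, $(X_i)$ is a nonnegative submartingale.

Every node processed from step $i$ on is reachable from $A_i$ along edges that are unrevealed before step $i$. Therefore,
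$$\mathbb E[W-W_i\mid\mathcal F_i]\le M(A_i). \tag{5}$$

*First moment.* For $z\ge-1$, we have $e^z\ge1+z+z^2/3$. It follows that
$$\mathbb E\big[e^{-(X_{i+1}-X_i)/K}\mid\mathcal F_i\big]\ge\Big(1-\frac{\alpha q_i}K\Big)\Big(1+\frac{q_i}{3K^2}\Big)\ge1+\frac{q_i}{5K^2}.$$
Let $\tau$ be the first time at which $X_i\ge K$ or the exploration has ended. Before $\tau$, we have $e^{-X_i/K}\ge1/e$. Thus,
$$\frac{\mathbb EW_\tau}{5eK^2}\le\mathbb Ee^{-X_\tau/K}-e^{-2/K}\le\frac2K.$$
So $\mathbb EW_\tau\le28K$ and $\mathbb EX_\tau=2+\alpha\mathbb EW_\tau\le3$.

If the exploration has not ended at time $\tau$, then $X_\tau\ge K$. Since $n=K^3$, Lemma 8 then gives
$$M(A_\tau)\le\sqrt{6nX_\tau}+6\alpha n\le3KX_\tau.$$
By (5), $M(\{t\})\le28K+9K=37K$.

This holds for every $t$, so a union bound gives $M(A)\le37K|A|$. Substituting into Lemma 8 proves the first claim. Also, $\mathbb EX\le2+37\alpha K\le3$.

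*Second moment.* We have $W^2\le2\sum_iq_i(W-W_i)$. By (5) and the submartingale property,
$$\mathbb EW^2\le74K\,\mathbb E\sum_iq_iX_i\le74K\,\mathbb E[WX].$$
Cauchy–Schwarz gives $\|W\|_2\le74K\|X\|_2$. Consequently,
$$\|X\|_2\le2+\sqrt{37K}+\tfrac{74}{150}\|X\|_2,$$
and $\mathbb EX^2=O(K)$. Both claims about $Y_T$ now follow from $Y_i\le X_i$ and optional stopping. ∎

**Lemma 10.** *Fix a level $y$, and let $T=T_y$. On the event $T<\infty$, the expected sum of $\eta_i$ over the steps at level $y$, given $\mathcal F_T$, is*
$$O\Big(\min\big\{y\,(nY_T)^{1/4},\ (y^2Y_T\sigma)^{1/3}\big\}\Big).$$

*Proof.* Condition on $\mathcal F_T$, and put $a_u=a_u(A_T)$. The node $u$ is processed at some step $i\ge T$ with probability at most $a_u$. Let $I_u$ and $B_u$ be the expected sums of $\eta_i$ and $b_i$, respectively, over the steps at level $y$ that process $u$. Lemmas 5 and 9 give
$$\sum_uB_u\le y,\qquad\sum_u\nu_ua_u^2\le4Y_T. \tag{6}$$
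We bound $I_u$ in two ways.

First, consider a step at level $y$. Let $r=\min(p_i,1-p_i)\le2q_i$, and let $d$ be the increment of $Z$ on an outcome of probability $r$. Then $\eta_i=2r|d|$. If $|d|\le y$, Lemma 5 gives $rd^2\le4yb_i$, so $\eta_i\le6\sqrt{yq_ib_i}$. Otherwise, it gives $\eta_i\le8b_i$. By Cauchy–Schwarz,
$$I_u\le8B_u+6\sqrt{y\nu_ua_uB_u}. \tag{7}$$

Second, call an edge *pivotal* if changing its state changes whether $t$ becomes active. If step $i$ reveals the edge $e$, then
$$\eta_i=2q_i\Pr[e\text{ is pivotal}\mid\mathcal F_i]\le2\Pr[e\text{ is live and pivotal}\mid\mathcal F_i].$$
At most one edge into $u$ is live and pivotal, since a simple path from $t$ to $S$ uses at most one pick of $u$.

Let $T'$ be the first step from $T$ on that processes $u$. Suppose that an edge $e$ into $u$, unrevealed before step $T'$, is live and pivotal. Take a simple path of picks from $t$ to $S$; it must use $e$. After $u$, it contains no node discovered before step $T'$, since such a node would let us bypass $e$. So $u$ reaches $S$ along edges that are unrevealed before step $T'$. Given $\mathcal F_{T'}$, this has probability at most $g(u)$. Hence,
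$$I_u\le2a_ug(u). \tag{8}$$

By (6), (7) and two applications of Cauchy–Schwarz,
$$\sum_uI_u\le8y+6y\Big(\sum_u\nu_ua_u\Big)^{1/2}\le8y+6y(8nY_T)^{1/4}.$$
This is the first bound, as $Y_T\ge1$.

For the second bound, combine (7) and (8) using $\min(z,z')\le(z^2z')^{1/3}$:
$$I_u\le8B_u+\big(72y\cdot B_u\cdot\nu_ua_u^2\cdot g(u)\big)^{1/3}.$$
Hölder's inequality and (6) give $\sum_uI_u\le8y+(288y^2Y_T\sigma)^{1/3}$. The term $8y$ is absorbed, because $y\le1\le Y_T\sigma$. ∎

*Proof of Proposition 4 for the IC Model.* Write $y=\lambda Kx$ and $T=T_y$. By (2), $\Pr[T<\infty]\le2/(\lambda K)$. Hölder's inequality and Lemma 9 give
$$\mathbb E[Y_T^{1/4};\,T<\infty]=O\big((\lambda K)^{-3/4}\big),\qquad \mathbb E[Y_T^{1/3};\,T<\infty]=O\big(K^{1/6}(\lambda K)^{-5/6}\big).$$
Substituting these into Lemma 10, with $n=K^3$ and $\sigma=K^3x$, we obtain
$$\Lambda(y)=O\big(Kx\min\{\lambda^{1/4},\lambda^{-1/6}\}\big).$$
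The values of $\lambda$ form a geometric sequence with ratio $1/2$, so $\sum_y\Lambda(y)=O(Kx)$. ∎

## 5 Fragile Networks

We now prove Theorem 2. Fix an integer $r\ge\max(8,8/\epsilon)$. Constants in this section may depend on $r$.

An *amplifier* is an instance with an input node $s$ that has no incoming edges, an output node $t$, and two $\Delta$-perturbations $\theta^+$ and $\theta^-$. Seeding $s$ must activate $t$ with probability at least $1/2$ under $\theta^+$, and at most $1/r$ under $\theta^-$.

**Lemma 11.** *In either model, an amplifier on $m$ nodes yields a $(\Delta,\epsilon)$-fragile instance on at most $4r^2m$ nodes. The construction preserves acyclicity, and all edges that it adds have parameter $1/2$.*

*Proof.* Take $r$ copies of the amplifier, and merge their inputs into one hub. Give each output $N=rm$ new out-neighbors, along edges with parameter $1/2$. The instance consists of two disjoint copies of this component.

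Under $\theta^+$, a hub has influence at least $rN/4$. Under $\theta^-$, it has influence at most $rm+N\le2N$. Every other node has influence at most $m+N\le2N$. Given a node $v$, apply $\theta^-$ in its component and $\theta^+$ in the other. The influence of $v$ is then at most $8/r\le\epsilon$ times the optimum. ∎

*Proof of Theorem 2.* Put $\beta=\Delta/4$. Changing probabilities from $1/2$ to $1/2\pm\beta$ is a $\Delta$-perturbation.

*Part 1.* Choose $L$ with $e^{-4L}+e^{-2L^2}\le1/r$, and let $\ell=\lceil L/\beta\rceil$. Besides $s$, the amplifier has the nodes $(i,j)$ with $0\le i\le\ell^2$ and $|j|\le\ell$. Its output is $(0,0)$. If $i<\ell^2$ and $|j|<\ell$, the node $(i,j)$ picks each of $(i+1,j\pm1)$ with probability $1/2$. Every other node $(i,j)$ picks $s$ if $j>0$, and nobody otherwise.

Under $\theta^\pm$, the upward pick has probability $1/2\pm\beta$. Under $\theta^-$, the output becomes active only if a random walk with drift $-2\beta$ reaches height $\ell$, or is positive at time $\ell^2$. The first event has probability at most $\big(\frac{1-2\beta}{1+2\beta}\big)^\ell\le e^{-4L}$. By Hoeffding's inequality, the second has probability at most $e^{-2L^2}$. The same bounds apply to the output remaining inactive under $\theta^+$.

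The amplifier is acyclic and has $O(\Delta^{-3})=o(n)$ nodes, so Lemma 11 applies.

*Part 2.* Decreasing $\Delta$ only strengthens the claim, so assume $\Delta\to0$. Take two bidirected cliques on $m=\lfloor n/2\rfloor$ nodes each, with probabilities $1/m$. Perturb these to $(1-\beta)/m$ in the clique of the chosen seed, and to $(1+\beta)/m$ in the other.

The chosen seed has influence at most $\sum_{j\ge0}(1-\beta)^j=1/\beta$. In the other clique, the set activated by one node is distributed as its component in $G(m,(1+\beta)/m)$. When $\beta\to0$ and $\beta^3m\to\infty$, this graph has a component of size $(2+o(1))\beta m$ with probability tending to 1 [1, 4]. By symmetry, each node of that clique has influence at least $(4-o(1))\beta^2m$. The ratio of the two influences tends to 0.

*Part 3.* Consider site percolation on the triangular lattice. Let $\ell$ be the least side length for which an $\ell\times\ell$ rhombus has an open left-to-right crossing with probability at most $1/r$, when sites are open with probability $1/2-\beta$. By Kesten [13] and Smirnov and Werner [22] (see also [19]), $\ell=\beta^{-4/3+o(1)}$ as $\beta\to0$. By self-duality, the crossing probability at $1/2+\beta$ is at least $1-1/r$.

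Represent each site of the rhombus by an edge of probability $1/2$, from an entry node to an exit node. Add a *wire* from each exit to the entries of all adjacent sites. Also add wires from $s$ to the entries on the left side, and from the exits on the right side to $t$. A wire consists of $\lceil30\ln\ell\rceil$ parallel two-edge paths, with all probabilities $1/2$. It fails with probability at most $\ell^{-8}$, so all $O(\ell^2)$ wires work with probability $1-o(1)$.

Under $\theta^\pm$, only the site edges change, to $1/2\pm\beta$. Activating $t$ from $s$ requires an open crossing, and a crossing suffices if all wires work. We thus obtain an amplifier with
$$O(\ell^2\log\ell)=n^{8\gamma/3+o(1)}=o(n)$$
nodes. Lemma 11 completes the proof. ∎

## 6 Discussion

For LT networks, and for IC networks with in-weights at most 1, relative accuracy of order $n^{-1/3}$ in the local probabilities is sufficient for stability, and in the worst case it is necessary. Below this level, the computational difficulty of diagnosing instability [9] does not matter, because every such instance is stable. We did not optimize our constants, so the result is best read as a scaling law. It offers no reassurance at the error levels of 20% considered in the experiments of [9].

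Two questions remain open. The first is the right exponent for unrestricted IC networks. Planar percolation shows that they can be more fragile than cliques, and we do not know whether the exponent $3/8$ can be raised. The second concerns the generality of Theorem 1. Its two proofs rely on different features of the models: a single pick per node in one case, and independent edges in the other. It is natural to ask whether the theorem holds for every triggering model in which each node picks at most one in-neighbor in expectation.
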